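\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Single-Loop Moreau Envelope Methods Implicitly Solve a Second-Order Relaxation of Nonconvex Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop Moreau envelope methods, such as MEHA and its multi-objective extension MOMEHA, apply to bilevel problems with a nonconvex lower-level objective $g$. They penalize a gap that vanishes at all lower-level stationary points, so their guarantees do not distinguish minima from maxima. We show that the iteration itself does. Its two lower-level step sizes and its envelope parameter define an explicit threshold $\tau$, and the unmodified method enforces the hidden constraint $\nabla^2_{yy}g\succeq-\tau I$. Specifically, for large penalties and small upper-level steps, points that violate this constraint are almost surely avoided. Attracting points with a nonsingular lower-level Hessian satisfy the optimality conditions of the resulting nonlinear semidefinite program. The matrix multiplier is carried by a persistent oscillation of the two lower-level iterates. Conversely, we prove local convergence to regular solutions of this program under an explicit sign condition, which holds automatically near lower-level folds when $\tau$ is small. When the hidden constraint is active, these solutions are not stationary for the problem that the method was designed to solve. The step sizes in the existing analysis of MOMEHA make the constraint vacuous, whereas small equal step sizes give $\tau\approx0$.
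\end{abstract}

\section{Introduction}

Multi-objective bilevel optimization models learning tasks in which several criteria depend on the outcome of a training problem. It takes the form
\begin{equation}\label{eq:blo}
\min_{(x,y)\in\R^{d_x}\times\R^{d_y}}[f_i(x,y)]_{i=1}^m
\quad\text{s.t.}\quad y\in\arg\min_\theta g(x,\theta).
\end{equation}
When the lower-level (LL) objective $g$ is nonconvex, the constraint has to be relaxed. MEHA \citep{liu2024} and MOMEHA \citep{jiang2026} penalize the Moreau gap
\[
q_\gamma(x,y)=g(x,y)-\min_\theta\Big\{g(x,\theta)+\frac1{2\gamma}\|\theta-y\|^2\Big\},
\]
and track the inner minimizer with one gradient step per iteration. For small $\gamma$, the gap vanishes exactly where $\nabla_yg=0$. \citet{jiang2026} point out with the example $g=1-\cos y$ that this relaxation admits LL maxima. \citet{zhang2026} give an instance on which methods built on it are drawn to an LL saddle.

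The analysis of \citet{jiang2026} treats MOMEHA as inexact descent on the penalty, which requires $\theta$ to move faster than $y$. Their meta-learning experiments, however, give $\theta$ and $y$ the same step size. This raises a question: \emph{which problem does the method solve when the two step sizes are comparable?} We show that it solves a different and tighter relaxation of \eqref{eq:blo}. Our contributions are the following.
\begin{itemize}
\item[1)] We identify a curvature threshold $\tau$ and prove that LL stationary points with curvature below $-\tau$ are almost surely avoided, up to an explicit error caused by the upper-level step. For a balanced pair of step sizes, both $\tau$ and the error are zero (Theorem~\ref{thm:avoid}).
\item[2)] We show that attracting points with a nonsingular LL Hessian satisfy the optimality conditions for the constraints $\nabla_yg=0$ and $\nabla_{yy}^2g\succeq-\tau I$. The semidefinite multiplier is a rescaled difference of the second moments of $\theta_t$ and $y_t$ (Theorem~\ref{thm:kkt}).
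\item[3)] We prove a local converse, valid for all time and for all initial states outside an exponentially small set (Theorem~\ref{thm:attract}).
\item[4)] We compute the coefficient that decides whether the oscillation is stable, and show that it has the right sign near folds of the lower level (Theorem~\ref{thm:fold}).
\end{itemize}
Table~\ref{tab:compare} places these results among earlier guarantees. To our knowledge, they are the first second-order LL guarantees for MEHA or MOMEHA. They need no Hessian, inner loop or additional gradient evaluation.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llcl@{}}
\toprule
Method & Loop & Gradients only & LL target\\
\midrule
MEHA \citep{liu2024} & Single & Yes & $\nabla_yg=0$\\
MOMEHA \citep{jiang2026} & Single & Yes & $\nabla_yg=0$\\
IVSP \citep{alcantara2026} & Nested & Yes & $q_\gamma\le\delta$\\
SMBG \citep{bolte2025} & Nested & No & Local minimizer, folds excluded\\
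SCiNBiO \citep{jiang2025} & Nested & No & Cubic Newton response\\
MOMEHA (this analysis) & Single & Yes & $\nabla_yg=0$, $\nabla^2_{yy}g\succeq-\tau I$\\
\bottomrule
\end{tabular}
\caption{Lower-level targets of methods for nonconvex lower levels. Our convergence theorem is local and does not replace the global rates in the first three rows.}
\label{tab:compare}
\end{table}

\section{Related Works}

\subsection{Bilevel Optimization with a Nonconvex Lower Level}
The Moreau reformulation originates with \citet{gao2023}. The guarantees of \citet{liu2024}, \citet{jiang2026} and \citet{alcantara2026} concern first-order LL stationarity. Stronger LL conditions have been obtained with other algorithms. \citet{arbel2022} and \citet{bolte2025} use inner gradient loops under Morse-type assumptions. These exclude folds, where a local minimizer merges with a saddle and disappears. \citet{jiang2025} allow folds by combining Gaussian smoothing in $x$ with a cubic Newton inner solver. Closest in aim is the work of \citet{zhang2026}, who build a new surrogate on second-order LL stationarity. We show that a method built on the first-order surrogate already enforces such a condition.

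\subsection{Stability and Implicit Bias of Gradient Methods}
Our avoidance argument follows the approach of \citet{lee2016}. It is also known that the step-size ratio changes the stable points of gradient descent-ascent \citep{jin2020,fiez2020}.

The idea that an oscillation can enforce a constraint comes from work on the edge of stability. \citet{damian2023} show how gradient descent bounds the \emph{largest} Hessian eigenvalue in this way. \citet{cohen2025} model the covariance of the oscillation as a semidefinite multiplier, and \citet{berthier2026} gives a perturbative derivation. Feedback that tunes a system to a bifurcation appears earlier in \citet{moreau2003}. In our setting the constraint bounds the \emph{smallest} LL eigenvalue, and the instability persists for arbitrarily small steps. We must also control the delayed loss of stability of \citet{neishtadt1987}, which we do by a volume estimate.

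\section{Preliminaries}

\subsection{Problem Setup}
Write $z=(x,y)$. Fix a positive preference vector $w$, reference values $\underline f_i$ and $\mu>0$. The smooth Tchebycheff scalarization \citep{lin2024} is
\[
F(z)=\frac1\mu\log\sum_{i=1}^m\exp\big(\mu w_i(f_i(z)-\underline f_i)\big).
\]
Let $H(z)=\nabla_{yy}^2g(z)$, with eigenvalues $h_1\le\dots\le h_{d_y}$ and orthonormal eigenvectors $e_1,\dots,e_{d_y}$. For $\tau\ge0$, the \emph{second-order relaxation} is
\begin{equation}\label{eq:R}
\min_zF(z)\quad\text{s.t.}\quad\nabla_yg(z)=0,\quad H(z)\succeq-\tau I.\tag{R$_\tau$}
\end{equation}
Dropping the matrix inequality gives the \emph{first-order relaxation}, for which MOMEHA was designed.

\subsection{Related Concepts}
Suppose that $\nabla_yg(z^*)=0$ and $H(z^*)$ is nonsingular. Near $z^*$, the LL stationary set is then a graph $y=Y(x)$. We write
\[
\Phi(x)=F(x,Y(x)),\qquad\psi(x)=h_1(x,Y(x))+\tau,\qquad\cH_x[W]=\nabla_x\langle W,H(x,Y(x))\rangle.
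\]

\begin{definition}[Fritz John and KKT Points]\label{def:FJ}
Such a point $z^*$ is a Fritz John point of \eqref{eq:R} if it is feasible and some nonzero pair $(\nu_0,W)$ satisfies
\begin{equation}\label{eq:FJ}
\nu_0\ge0,\qquad W\succeq0,\qquad W(H(z^*)+\tau I)=0,\qquad\nu_0\nabla\Phi(x^*)=\cH_{x^*}[W].
\end{equation}
If $\nu_0=1$, it is a KKT point with multiplier $W$. Robinson's constraint qualification holds if \eqref{eq:FJ} has no nonzero solution with $\nu_0=0$.
\end{definition}
Since $\nabla F$ is a positive combination of the $\nabla f_i$, a KKT point is Pareto stationary for $[f_i]_{i=1}^m$ under the same constraints.

\begin{definition}[Regular Solution]
A local solution $z^*$ of \eqref{eq:R} is inactive if $h_1(z^*)>-\tau$ and active otherwise. It is regular if $h_1(z^*)$ is simple in the active case, and the program
\[
\min F\quad\text{s.t.}\quad\nabla_yg=0,\quad h_1+\tau\ge0
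\]
satisfies linear independence of the active constraint gradients, strict complementarity and second-order sufficiency at $z^*$.
\end{definition}
For nonsingular $H(z^*)$, regularity has a simple form. In the inactive case, $\nabla\Phi(x^*)=0$ and $\nabla^2\Phi(x^*)\succ0$. In the active case, $x^*$ is a nondegenerate local minimizer of $\Phi$ on $\Gamma=\{\psi=0\}$, and
\begin{equation}\label{eq:active}
\nabla\Phi(x^*)=\nu\nabla\psi(x^*)\ne0\quad\text{for some }\nu>0.
\end{equation}
In particular, an active regular solution is not a KKT point of the first-order relaxation.

\section{The Method and Its Curvature Threshold}

Let $a=\alpha_y$, $b=\alpha_\theta$ and $\eta_t=\alpha_{x,t}$ be the positive step sizes, and let $\epsilon_t=1/c_t$ be the inverse penalty. The MOMEHA iteration is
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta_{t+1}&=\theta_t-b\big[\nabla_yg(x_t,\theta_t)+(\theta_t-y_t)/\gamma\big],\\
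x_{t+1}&=x_t-\eta_t\big[\epsilon_t\nabla_xF(x_t,y_t)+\nabla_xg(x_t,y_t)-\nabla_xg(x_t,\theta_{t+1})\big],\\
y_{t+1}&=y_t-a\big[\epsilon_t\nabla_yF(x_{t+1},y_t)+\nabla_yg(x_{t+1},y_t)+(\theta_{t+1}-y_t)/\gamma\big].
\end{aligned}
\end{equation}
For $m=1$ this is smooth unconstrained MEHA. Set
\[
\Delta=1-\Big(1+\frac a\gamma\Big)\Big(1-\frac b\gamma\Big),\qquad k=\frac{\gamma\Delta}{ab}=\frac1a+\frac1\gamma-\frac1b.
\]
When $\Delta\ge0$, the \emph{curvature threshold} is the unique $\tau\ge0$ with
\begin{equation}\label{eq:tau}
(1+a\tau)(1+b\tau)=1+\Delta.
\end{equation}
Three regimes are of particular interest.
\begin{itemize}
\item \emph{Balanced steps.} If $1/b-1/a=1/\gamma$, then $\tau=k=0$.
\item \emph{Equal steps.} If $a=b$, then $0<\tau\le a/(2\gamma^2)$. The values $a=b=0.05$ and $\gamma=8$ in the meta-learning comparison of \citet{jiang2026} give $\tau<4\cdot10^{-4}$.
\item \emph{Separated steps.} The conditions in the deterministic theorem of \citet{jiang2026} imply $a\le b\min\{\gamma/8,1/(2\gamma)\}\le b/4$. Then $(1+\frac{3a}{2\gamma})(1-\frac b{2\gamma})<1$, which is equivalent to $\tau>1/(2\gamma)$. That theorem also assumes a weak convexity modulus below $1/(2\gamma)$, so the matrix inequality holds everywhere.
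\end{itemize}

Informally, the mechanism is as follows. When $h_1$ falls below $-\tau$, the pair $(y_t,\theta_t)$ starts to rotate around $(Y(x_t),Y(x_t))$, and $\theta_t$ has the larger amplitude. The mean of $g(x,y_t)-g(x,\theta_t)$ then contains a negative multiple of $h_1$. The $x$-update descends this difference, so it raises $h_1$. The amplitude adjusts until this force cancels the pull of $F$.

\section{Theoretical Analysis}

The following assumptions are in force throughout.
\begin{assumption}[Smoothness]
The functions $g,f_1,\dots,f_m$ are $C^\infty$. The gradients $\nabla g$ and $\nabla F$ are Lipschitz with constants $L>0$ and $L_F$.
\end{assumption}
\begin{assumption}[LL Step Sizes]\label{as:steps}
We have $aL<1$, $b(L+1/\gamma)<1$ and $\Delta\ge0$. The threshold $\tau$ is given by \eqref{eq:tau}.
\end{assumption}
No upper bound on $\gamma$ is needed, and we do not assume that the penalty is bounded along the trajectory. Measure refers to Lebesgue measure on the initial states $(x_0,y_0,\theta_0)$. The results therefore apply to a small random perturbation of the usual initialization $\theta_0=y_0$.

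\subsection{Necessary Conditions}

\begin{theorem}[Avoidance of Negative LL Curvature]\label{thm:avoid}
Let $\epsilon_t\to0$ and $\eta_t\to\bar\eta\ge0$. Suppose that
\begin{equation}\label{eq:diffeo}
\eta_t(2L+\epsilon_tL_F)<1,\qquad a(L+\epsilon_tL_F)\le1\qquad\text{for all }t.
\end{equation}
For almost every initial state, if $(x_t,y_t)$ converges to a point $z^*$ with $\nabla_yg(z^*)=0$, then
\[
h_1(z^*)\ge-\tau-6d_yL\sqrt{k\bar\eta}.
\]
The last term can be omitted when $d_y=1$. For balanced steps, $H(z^*)\succeq0$ regardless of $\bar\eta$.
\end{theorem}

Theorem~\ref{thm:avoid} leaves open what happens when $F$ pulls the iterates into the forbidden region. They need not converge in that case, so we use a notion that permits small oscillations.

\begin{definition}[Selected Point]\label{def:sel}
A point $z^*$ is selected if there are positive sequences $\eta^{(j)},\epsilon^{(j)},r_j\to0$ with the following property. For each $j$, the iteration \eqref{eq:alg} with constant parameters $(\eta^{(j)},\epsilon^{(j)})$ eventually stays within distance $r_j$ of $(x^*,y^*,y^*)$ for a set of initial states of positive measure.
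\end{definition}

\begin{theorem}[The Oscillation Is the Multiplier]\label{thm:kkt}
Every selected point $z^*$ is feasible for \eqref{eq:R}. If $H(z^*)$ is nonsingular, then $z^*$ is a Fritz John point of \eqref{eq:R}.

Suppose that Robinson's constraint qualification also holds. For each large $j$, take any orbit as in Definition~\ref{def:sel}, and any $t_0$ after which it stays within $r_j$. Put $u_t=y_t-Y(x_t)$ and $v_t=\theta_{t+1}-Y(x_t)$. Let $W_j$ be an accumulation point, as $T\to\infty$, of
\[
\frac1{2\epsilon^{(j)}T}\sum_{t=t_0}^{t_0+T-1}\big(v_tv_t^\top-u_tu_t^\top\big).
\]
Then $(W_j)$ is bounded, and each of its accumulation points is a KKT multiplier at $z^*$.
\end{theorem}
The eigenvalue $-\tau$ may have any multiplicity in Theorem~\ref{thm:kkt}, and no relation between $\eta^{(j)}$ and $\epsilon^{(j)}$ is required.

\subsection{Convergence Results}
Let $z^*$ be an active regular solution with nonsingular $H(z^*)$, so that $0<\tau\le L$. The stability of the oscillation at $z^*$ depends on one number, a first Lyapunov coefficient \citep{kuznetsov2004}. Define $\omega\in(0,\pi/3)$ by $2\cos\omega=2-ab\tau^2$, and set
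\[
\lambda=\mathrm e^{\ii\omega},\qquad\kappa=1+\gamma\tau-\frac{\gamma(\lambda-1)}a,\qquad
M(s,h)=\begin{pmatrix}\frac{s-1}a+h-\frac1\gamma&\frac1\gamma\\[3pt]-\frac s\gamma&\frac{s-1}b+h+\frac1\gamma\end{pmatrix}.
\]
With $g_{3,i}=\nabla_y^3g(z^*)[e_1,e_1,e_i]$ and $g_4=\nabla_y^4g(z^*)[e_1,e_1,e_1,e_1]$, put
\begin{align}
\Xi(h)&=-\big(1,\,-\bar\lambda\kappa^2\big)M(1,h)^{-1}\binom1{|\kappa|^2}
-\frac12\big(1,\,-\bar\lambda|\kappa|^2\big)M(\lambda^2,h)^{-1}\binom1{\kappa^2},\notag\\
\ell&=\Rea\left\{\frac{ab}{\gamma\kappa(\lambda-\bar\lambda)}\Big[\frac{g_4}2\big(1-\bar\lambda\kappa^2|\kappa|^2\big)+\sum_{i=1}^{d_y}g_{3,i}^2\,\Xi(h_i)\Big]\right\}.\label{eq:ell}
\end{align}
The inverses exist by Lemma~\ref{lem:frozen}.

\begin{theorem}[Local Convergence to Solutions of the Second-Order Relaxation]\label{thm:attract}
Let $z^*$ be a regular solution of \eqref{eq:R} with nonsingular $H(z^*)$. If it is active, suppose that $\ell>0$. Then there are a neighborhood $\mathcal U$ of $(x^*,y^*,y^*)$ and constants $K,C,\varsigma,\bar\epsilon>0$ with the following property. For all constant parameters $0<\epsilon\le\bar\epsilon$ and $0<\eta\le K\epsilon$, and all initial states in $\mathcal U$ outside a set of measure at most $C\exp(-\varsigma/(\eta\epsilon))$,
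\[
\|x_t-x^*\|\le C\big(\mathrm e^{-\varsigma\eta\epsilon t}+\epsilon\big),\qquad
\|y_t-y^*\|+\|\theta_t-y^*\|\le C\big(\mathrm e^{-\varsigma\eta\epsilon t}+\sqrt\epsilon\big)
\]
for every $t\ge0$. In particular, $z^*$ is selected. In the active case these orbits do not converge, and they oscillate with amplitude $\Theta(\sqrt\epsilon)$.
\end{theorem}

\begin{remark}
For a horizon $T$, take $c=1/\epsilon=\sqrt{\varsigma KT/\log T}$ and $\eta=K/c$. The last iterate then satisfies
\[
\|x_T-x^*\|+\|y_T-y^*\|^2+\|\nabla_yg(x_T,y_T)\|^2=O\big(\sqrt{\log T/T}\big).
\]
If the initial state is uniform on a ball of radius $1/c$ in $\mathcal U$, the failure probability is $\exp(-\Omega(c^2))$. The constants and $\mathcal U$ depend on the instance and on $a,b,\gamma$. They are not claimed to be uniform as $\tau\to0$.
\end{remark}

\subsection{Solutions at a Fold}
The tightest problem in the family is (R$_0$). At its active solutions the LL Hessian is singular, so the usual hypergradient formula is unavailable. The next result shows that these solutions are approximated by selected points, with no sign assumption.

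\begin{theorem}[Stability Is Automatic at Folds]\label{thm:fold}
Fix $\gamma>0$. Let $z^0$ be an active regular solution of \textup{(R$_0$)} with $g_3:=\nabla_y^3g(z^0)[e_1,e_1,e_1]\ne0$. There is $\tau_0>0$ such that the following holds for all $a,b$ that satisfy Assumption~\ref{as:steps} with $0<\tau\le\tau_0$. Problem \eqref{eq:R} has an active regular solution $z^\tau=z^0+O(\tau)$, at which $H$ is nonsingular and
\[
\ell=\frac{3(a+b)}{4\tau}\big(g_3^2+O(\tau)\big)>0.
\]
Hence Theorem~\ref{thm:attract} applies at $z^\tau$. Moreover, $g(x^\tau,\cdot)$ has a strict local minimizer within $O(\tau)$ of $y^\tau$. The implied constants do not depend on $a$ or $b$, so the result covers all sufficiently small equal steps.
\end{theorem}

\section{An Example}
We tilt the example of \citet{jiang2026}. Let
\[
g(x,y)=1-\cos y-xy,\qquad F(x,y)=\cos y,\qquad\gamma=1/4.
\]
The conclusions below are local, so $g$ may be modified far away to make it coercive in $y$. The stationary set is $x=\sin y$, and $H=\cos y$. The first-order relaxation is solved by $(0,\pi)$, where $y$ is a strict local maximizer of the lower level.

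For small steps with $a\le b/4$, we have $\tau>2$. The point $(0,\pi)$ is then an inactive regular solution, and it is selected by Theorem~\ref{thm:attract}.

For small equal steps, we have $\tau\le8a<1$, and Theorem~\ref{thm:avoid} excludes $(0,\pi)$. The point $z^0=(1,\pi/2)$ is an active regular solution of (R$_0$) with $g_3=-1$. By Theorem~\ref{thm:fold}, the method selects
\[
z^\tau=\big(\sqrt{1-\tau^2},\ \arccos(-\tau)\big).
\]
Its value $F(z^\tau)=-\tau$ is within $\tau$ of the infimum of $F$ over LL local minimizers. The first-order relaxation has no KKT point nearby, since those points have $y\in\pi\mathbb Z$. The multiplier is $W=1$, so the long-run mean of $v_t^2-u_t^2$ is $(2+o(1))/c$.

\section{Conclusion}
The LL step sizes of MEHA and MOMEHA determine which relaxation these methods solve. Separated steps give the first-order relaxation, while comparable steps add a semidefinite curvature constraint whose multiplier is an oscillation of the iterates. Our convergence theorem is local, deterministic and restricted to a simple active eigenvalue. Convergence at multiple eigenvalues, global behavior and the stochastic momentum variant remain open.

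\appendix

\section{Linearization and Avoidance}

In all proofs we use the state $(x,y,\phi)$ with $\phi_t=\theta_{t+1}$. Since $b(L+1/\gamma)<1$, the map $(x_t,y_t,\theta_t)\mapsto(x_t,y_t,\phi_t)$ is a bi-Lipschitz diffeomorphism. It fixes $(x,y,y)$ whenever $\nabla_yg(x,y)=0$. One iteration becomes the map $\cT_{\eta,\epsilon}$ given by
\begin{equation}\label{eq:map}
\begin{aligned}
x^+&=x-\eta d,\qquad d=\epsilon\nabla_xF(x,y)+\nabla_xg(x,y)-\nabla_xg(x,\phi),\\
y^+&=y-a\big[\epsilon\nabla_yF(x^+,y)+\nabla_yg(x^+,y)+(\phi-y)/\gamma\big],\\
\phi^+&=\phi-b\big[\nabla_yg(x^+,\phi)+(\phi-y^+)/\gamma\big].
\end{aligned}
\end{equation}
Each line changes one block. Under \eqref{eq:diffeo} its Jacobian in that block is invertible, so $\cT_{\eta,\epsilon}$ is a local diffeomorphism. For $\epsilon=0$, it fixes every $(x,y,y)$ with $\nabla_yg(x,y)=0$.

\subsection{Auxiliary Lemmas}
At such a fixed point, let $A$ be the linearization of $\cT_{0,0}$ in $(y,\phi)$. In the eigenbasis of $H$, it splits into $2\times2$ blocks $A_{h_i}$. By \eqref{eq:map}, the eigenvectors of $A_h$ for an eigenvalue $s$ are the null vectors of $M(s,h)$. Expanding the determinant gives the characteristic polynomial
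\begin{align*}
\chi_h(s)=ab\det M(s,h)&=(s-1+ah)(s-1+bh)+\Delta(s-1)\\
&=s^2-\big(1+D(h)-abh^2\big)s+D(h),
\end{align*}
where
\[
D(h)=(1-ah)(1-bh)-\Delta=(1+a/\gamma-ah)(1-b/\gamma-bh).
\]
On $(-\infty,L]$ we have $D>0$ and $D'<0$. Also $D(-\tau)=1$.

\begin{lemma}\label{lem:frozen}
Let $0<|h|\le L$. If $h>-\tau$, both eigenvalues of $A_h$ lie in the open unit disc. If $h=-\tau$, they are $\lambda$ and $\bar\lambda$, the vector $(1,\kappa)$ is a $\lambda$-eigenvector, and $|\kappa|>1$. In this case $\lambda^n\ne1$ for $1\le n\le4$.
\end{lemma}
\begin{proof}
We have $abh^2<1$. If $h>-\tau$, then $0<D(h)<1$, $\chi_h(1)=abh^2>0$ and $\chi_h(-1)=2+2D(h)-abh^2>0$. These are the stability conditions for a real quadratic. If $h=-\tau$, then $\chi_h(s)=s^2-2s\cos\omega+1$ with $0<\omega<\pi/3$. The first row of $M(\lambda,-\tau)$ gives the eigenvector. Finally, $\Rea\lambda<1$ implies $\Rea\kappa>1$.
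\end{proof}

\begin{lemma}\label{lem:unstable}
Suppose that $\nabla_yg(z^*)=0$ and $h_1(z^*)=-\tau-\rho$, where $\rho>6d_yL\sqrt{k\eta}$. Then the Jacobian of $\cT_{\eta,0}$ at $(x^*,y^*,y^*)$ has an eigenvalue of modulus greater than one. For $d_y=1$, it suffices that $\rho>0$.
\end{lemma}
\begin{proof}
Let $B=\nabla^2_{xy}g(z^*)\in\R^{d_x\times d_y}$. Consider the equations for an eigenvector $(x,y,\phi)$ with eigenvalue $s\ne1$. The first gives $x=-\eta B(y-\phi)/(s-1)$. Divide the other two by $a$ and $b$. The second equation, and the second minus the third, then read
\[
\begin{pmatrix}\frac{s-1}aI+H&-\frac1\gamma I-\frac{s\eta}{s-1}B^\top B\\[3pt](s-1)kI&\frac{s-1}bI+H\end{pmatrix}\binom y{y-\phi}=0.
\]
The lower left block is a multiple of $I$. So the system is singular exactly when $P_1(s)=0$, where
\[
P_\alpha(s)=\det\big(\chi_H(s)+\alpha sG\big),\qquad G=abk\eta B^\top B,\qquad\|G\|\le\delta^2:=abk\eta L^2.
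\]
If $d_y=1$, the product of the roots of $P_1$ is $D(h_1)>1$, which proves the claim.

In general, $D(h_1)\ge1+(a+b)\rho+ab\rho^2\ge R^2$ with $R=1+\sqrt{ab}\,\rho<2$. Thus $P_0$ has a root of modulus at least $R$. Suppose that all roots of $P_1$ have modulus at most one. The polynomials $P_\alpha$ are monic, so their largest root modulus is continuous in $\alpha\in[0,1]$ and takes every value in $[1,R]$.

Let $P_\alpha(s)=0$ with $|s|\le2$. The matrix $\chi_H(s)$ is normal, so $|\chi_{h_i}(s)|\le2\delta^2$ for some $i$. Hence $s$ is within $\sqrt2\delta$ of one of the $2d_y$ roots of $P_0$. It follows that $2d_y$ intervals of length $2\sqrt2\delta$ cover $[1,R]$. This gives $\rho\le4\sqrt2\,d_yL\sqrt{k\eta}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:null}
Let $\mathcal A$ be a matrix with spectral radius greater than one. There is $\delta>0$ with the following property. Let $\cT_t$ be $C^1$ local diffeomorphisms whose Jacobians are within $\delta$ of $\mathcal A$ on a ball for all large $t$. Then the initial states whose orbits eventually stay in that ball form a null set.
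\end{lemma}
\begin{proof}
Split each vector as $\mathsf v_++\mathsf v_-$, according to eigenvalues of modulus greater than one and at most one. Choose norms with $|\mathcal A\mathsf v_+|\ge R_1|\mathsf v_+|$ and $|\mathcal A\mathsf v_-|\le R_2|\mathsf v_-|$, where $R_1>R_2>1$. For small $\delta$, any matrix within $\delta$ of $\mathcal A$ preserves the cone $\{|\mathsf v_+|\ge|\mathsf v_-|\}$ and multiplies $|\mathsf v_+|$ by at least $R_2$ there.

Take two distinct orbits that stay in the ball from a large time $t_0$ on. Their difference evolves by averaged Jacobians and remains bounded. So at time $t_0$ it is zero or lies outside the cone. The states of all such orbits at time $t_0$ therefore lie on a Lipschitz graph of positive codimension, which is null. Preimages of null sets under local diffeomorphisms are null. A countable union over $t_0$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avoid}}
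\begin{proof}
If $(x_t,y_t)\to z^*$ and $\nabla_yg(z^*)=0$, the $y$-update gives $\phi_t\to y^*$. For each stationary $z^*$ that violates the claimed bound, Lemma~\ref{lem:unstable} applies with $\eta=\bar\eta$. The Jacobian of $\cT_{\eta,\epsilon}$ is continuous in the state and the parameters. So Lemma~\ref{lem:null} applies on some open ball around $(x^*,y^*,y^*)$. Countably many of these balls cover all such points, and the union of the corresponding null sets is null.
\end{proof}

\section{The Upper-Level Drift}
Let $\nabla_yg(z^*)=0$ with $H(z^*)$ nonsingular. We use the local coordinates $(x,p)$, where
\[
p=(u,v),\qquad u=y-Y(x),\qquad v=\phi-Y(x).
\]
Both $d$ and $p^+$ are smooth and vanish when $p=0$ and $\epsilon=0$. Hence they are $O(\|p\|+\epsilon)$.

\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:drift}
There is a smooth function $Z(x,p,\eta)$ such that, near $(x^*,0)$ and for small $\eta,\epsilon\ge0$,
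\[
d+Z-Z^+=\epsilon\nabla\Phi(x)-\tfrac12\cH_x[vv^\top-uu^\top]+O\big((\|p\|+\eta)(\|p\|^2+\epsilon)\big),
\]
where $Z^+=Z(x^+,p^+,\eta)$.
\end{lemma}
\begin{proof}
Let $S(x)$ be the transposed Jacobian of $Y$, and let
\[
d'=\epsilon\nabla_yF(x,y)+\nabla_yg(x,y)-\nabla_yg(x,\phi).
\]
By the chain rule, $d+Sd'$ is the $x$-gradient, at fixed $p$, of
\[
\epsilon F(x,Y(x)+u)+g(x,Y(x)+u)-g(x,Y(x)+v).
\]
Since $\nabla_yg(x,Y(x))\equiv0$, Taylor expansion in $p$ gives
\begin{equation}\label{eq:chain}
d+Sd'=\epsilon\nabla\Phi(x)-\tfrac12\cH_x[vv^\top-uu^\top]+O(\|p\|^3+\epsilon\|p\|).
\end{equation}
Next define
\[
\Omega=(1/a+1/\gamma)y-\phi/b=kY(x)+l(p),\qquad l(p)=(1/a+1/\gamma)u-v/b.
\]
By the last two lines of \eqref{eq:map}, $\Omega-\Omega^+$ equals $d'$ with $x$ replaced by $x^+$. This replacement changes $d'$ by $O(\eta(\|p\|+\epsilon)^2)$. Therefore
\[
d'=k\eta S^\top d+l(p)-l(p^+)+O\big(\eta(\|p\|+\epsilon)^2\big).
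\]
Insert this in \eqref{eq:chain} and multiply by $(I+k\eta SS^\top)^{-1}=I+O(\eta)$. Set $Z=(I+k\eta SS^\top)^{-1}S\,l(p)$. Evaluating the coefficient of $l(p^+)$ at $x^+$ instead of $x$ costs another $O(\eta(\|p\|+\epsilon)^2)$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kkt}}
\begin{proof}
Along an orbit that stays within $r_j$, the $y$-update gives $\nabla_yg(z^*)=O(r_j+\epsilon^{(j)})$. Thus $\nabla_yg(z^*)=0$. If $h_1(z^*)<-\tau$, Lemma~\ref{lem:unstable} with $\eta=0$ and Lemma~\ref{lem:null} contradict Definition~\ref{def:sel} for large $j$. So $z^*$ is feasible.

Now let $H(z^*)$ be nonsingular. Let $\Sigma_j$ be an accumulation point of the time averages of $p_tp_t^\top$ on the $j$th orbit. If $W_j$ is given, choose it so that $2\epsilon^{(j)}W_j=\Sigma_j^{vv}-\Sigma_j^{uu}$. Put $n_j=\epsilon^{(j)}+\tr\Sigma_j>0$.

The terms $d=(x-x^+)/\eta^{(j)}$ and $Z-Z^+$ telescope. Averaging Lemma~\ref{lem:drift} therefore yields
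\[
\epsilon^{(j)}\nabla\Phi(x^*)-\tfrac12\cH_{x^*}[\Sigma_j^{vv}-\Sigma_j^{uu}]=o(n_j).
\]
Also $p^+=Ap+O((r_j+\eta^{(j)})\|p\|+\epsilon^{(j)})$, and averaging $p^+p^{+\top}$ yields $\Sigma_j-A\Sigma_jA^\top=o(n_j)$. Let $(\nu_0,\Sigma)$ be an accumulation point of $(\epsilon^{(j)},\Sigma_j)/n_j$, and set $W=(\Sigma^{vv}-\Sigma^{uu})/2$. Then
\[
\nu_0+\tr\Sigma=1,\qquad\Sigma=A\Sigma A^\top\succeq0,\qquad\nu_0\nabla\Phi(x^*)=\cH_{x^*}[W].
\]

Regard $\Sigma$ as the second moment of a random vector $p$. By invariance and Lemma~\ref{lem:frozen}, the components of $p$ with $h_i>-\tau$ vanish. If $-\tau$ is not an eigenvalue of $H(z^*)$, then $\Sigma=0$ and $(\nu_0,W)=(1,0)$. Otherwise we can write $p=2\Rea(\zeta,\kappa\zeta)$, where $\zeta$ is a complex vector in $\ker(H(z^*)+\tau I)$ and $A$ acts by $\zeta\mapsto\lambda\zeta$. Since $\lambda^2\ne1$, invariance forces $\mathbb E\,\zeta\zeta^\top=0$. Hence
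\[
\Sigma^{vv}=|\kappa|^2\Sigma^{uu},\qquad W=\tfrac12(|\kappa|^2-1)\Sigma^{uu}\succeq0,\qquad W(H(z^*)+\tau I)=0.
\]
Because $|\kappa|>1$, the equality $W=0$ would imply $\Sigma=0$ and $\nu_0=1$. So $(\nu_0,W)$ is a nonzero solution of \eqref{eq:FJ}.

Under Robinson's constraint qualification, $\nu_0>0$. Every subsequence of $(W_j)$ thus has a further subsequence converging to a KKT multiplier $W/\nu_0$. This proves the last assertion.
\end{proof}

\section{Local Convergence}

We use the following reduction theorem, which combines the center manifold theorem with the smoothness of the strong stable foliation \citep[Chapter~5]{shilnikov1998}. Let $\cT_\pi$ be a $C^\infty$ family of local diffeomorphisms. Suppose that $\cT_0$ has a fixed point at which all eigenvalues lie in the closed unit disc. For each finite $n$ and all small $\pi$, there are local coordinates $(\mathsf c,\mathsf q)$, jointly $C^n$ in the state and $\pi$, in which
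\begin{equation}\label{eq:reduction}
\mathsf c^+=\mathsf G(\mathsf c,\pi),\qquad\mathsf q^+=\mathsf S(\mathsf c,\mathsf q,\pi)\,\mathsf q,\qquad\|\mathsf S\|\le\vartheta<1.
\end{equation}
The set $\{\mathsf q=0\}$ is a center manifold. For $\pi=0$, it is tangent at the fixed point to the generalized eigenspace of the eigenvalues of modulus one.

We apply this with $\pi=(\eta,\epsilon)$ and a large fixed $n$. At $\pi=0$ the Jacobian in the coordinates $(x,p)$ is $\operatorname{diag}(I,A)$, so Lemma~\ref{lem:frozen} verifies the hypothesis. Every fixed point has $\mathsf q=0$. In particular, for $\epsilon=0$ the center manifold contains $\{p=0\}$.

\subsection{Auxiliary Lemmas}
In this subsection $z^*$ is active.

\begin{lemma}[Normal Form]\label{lem:nf}
The center manifold has coordinates $(\xi,\zeta)\in\R^{d_x}\times\mathbb C$, depending smoothly on $\pi$, with $\xi=x+O(\eta)$ and $\|p\|+\epsilon\asymp|\zeta|+\epsilon$. With $J=|\zeta|^2$ and $0\le\eta\le\epsilon$, the map takes the form
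\begin{align}
\xi^+&=\xi-\eta\big[\epsilon\nabla\Phi(\xi)-J\Psi(\xi)+O((J+\epsilon)^2)\big],\label{eq:nfx}\\
\zeta^+&=\Lambda_\pi(\xi)\,\zeta\,\big(1+N(\xi)J\big)+O((J+\epsilon)^2).\label{eq:nfz}
\end{align}
The coefficients are at least $C^3$ and satisfy
\[
|\Lambda_0(\xi)|^2=D(\psi(\xi)-\tau),\qquad\Psi=(|\kappa|^2-1)\nabla\psi\ \text{ on }\Gamma,\qquad\Rea N(x^*)=-\ell.
\]
\end{lemma}
\begin{proof}
\emph{Coordinates.} The center manifold is a graph over $x$ and a complex coordinate $\zeta$ on the plane of $A_{h_1}$. On it, $x^+=x+\eta X$ and $\zeta^+=P$, where $X=-d$. Both $X$ and $P$ vanish when $\zeta=\epsilon=0$.

A real-linear change of $\zeta$, depending on $(x,\eta)$, makes the linear part of $P$ at $\epsilon=0$ equal to $\Lambda(x,\eta)\zeta$, with $\Lambda(x^*,0)=\lambda$. For $\pi=0$ the variable $x$ is frozen, so $\Lambda(x,0)$ is a nonreal root of $\chi_{\psi(x)-\tau}$. This gives its modulus. We normalize $\zeta$ so that, for $\eta=0$ and $x\in\Gamma$,
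\begin{equation}\label{eq:mode}
u=(\zeta+\bar\zeta)e_1+O(J+\epsilon),\qquad v=(\kappa\zeta+\bar\kappa\bar\zeta)e_1+O(J+\epsilon),
\end{equation}
where $e_1$ is evaluated at $(x,Y(x))$.

Give the monomial $\zeta^i\bar\zeta^j\epsilon^l$ weight $i+j+2l$, and expand $X$ and $P$ with coefficients depending on $(x,\eta)$. We use two kinds of coordinate change.
\begin{itemize}
\item Add to $\zeta$ a multiple of a monomial of weight $n\ge2$. This shifts the coefficient of that monomial in $P$ by the multiple times $\Lambda^i\bar\Lambda^j-\Lambda$. All other changes have weight greater than $n$ in $P$ and at least $n$ in $X$.
\item Add to $x$ the product of $\eta$ and a multiple of a monomial of weight $n\ge1$, together with its conjugate. This shifts the corresponding coefficient in $X$ by the multiple times $\Lambda^i\bar\Lambda^j-1$. All other changes in $X$ and $P$ have weight greater than $n$.
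\end{itemize}
For $n=1,2,3$ in turn, apply the first kind and then the second. By Lemma~\ref{lem:frozen}, this removes all terms of weight at most three except $\epsilon,J$ in $X$ and $\zeta,\epsilon\zeta,J\zeta$ in $P$. We absorb the term $\epsilon\zeta$ into $\Lambda_\pi$. For $\eta\le\epsilon$, the dependence of the coefficients of $\epsilon$, $J$ and $J\zeta$ on $\eta$ is absorbed by the remainders.

\emph{The coefficients in \eqref{eq:nfx}.} The total change of $x$ has the form $\xi=x+\eta Z_1$, so the new $X$ equals $-d+Z_1^+-Z_1$. Set $\eta=0$. By Lemma~\ref{lem:drift}, up to terms of weight at least three this equals
\[
-\epsilon\nabla\Phi+\tfrac12\cH_x[vv^\top-uu^\top]+(Z_1-Z)^+-(Z_1-Z).
\]
Here $x^+=x$, and $\zeta^+-\Lambda\zeta$ has weight at least three. So the final difference contains no term $\epsilon$. Its coefficient of $J$ is a multiple of $|\Lambda|^2-1$, which vanishes on $\Gamma$. By \eqref{eq:mode}, on $\Gamma$ we obtain
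\[
\Psi=(|\kappa|^2-1)\cH_x[e_1e_1^\top]=(|\kappa|^2-1)\nabla\psi.
\]

\emph{The coefficient $N=N(x^*)$.} Set $\pi=0$ and $x=x^*$. Let $(U_{0i},V_{0i})$ and $(U_{2i},V_{2i})$ be the coefficients of $|\zeta|^2e_i$ and $\zeta^2e_i$ in $(u,v)$. Insert these expansions and \eqref{eq:nfz} in the last two lines of \eqref{eq:map}, divided by $a$ and $b$. The quadratic terms give
\[
M(1,h_i)\binom{U_{0i}}{V_{0i}}=-g_{3,i}\binom1{|\kappa|^2},\qquad
M(\lambda^2,h_i)\binom{U_{2i}}{V_{2i}}=-\frac{g_{3,i}}2\binom1{\kappa^2}.
\]
The terms $\zeta^2\bar\zeta e_1$ show that the range of $M(\lambda,-\tau)$ contains
\[
\lambda N\,\partial_sM\binom1\kappa+\sum_ig_{3,i}\binom{U_{0i}+U_{2i}}{\kappa V_{0i}+\bar\kappa V_{2i}}+\frac{g_4}2\binom1{\kappa|\kappa|^2}.
\]
The diagonal entries of $M(\lambda,-\tau)$ are $-\kappa/\gamma$ and $\lambda/(\gamma\kappa)$. Hence $(1,-\bar\lambda\kappa)$ is a left null vector, and
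\[
\lambda\,(1,-\bar\lambda\kappa)\,\partial_sM\binom1\kappa=\frac\lambda a+\frac\kappa\gamma-\frac{\kappa^2}b=\gamma\kappa\,\partial_s\det M(\lambda,-\tau)=\frac{\gamma\kappa(\lambda-\bar\lambda)}{ab}.
\]
Applying this null vector shows that $-N$ is the expression in braces in \eqref{eq:ell}.
\end{proof}

\begin{lemma}[Reduced Dynamics]\label{lem:dyn}
Let $\ell>0$. For all sufficiently small $K>0$ and $r>0$, there are $C,\varsigma,\bar\epsilon>0$ with the following property. Let $0<\epsilon\le\bar\epsilon$ and $0<\eta\le K\epsilon$. Except for initial points in a set of measure at most $C\exp(-\varsigma/(\eta\epsilon))$, every orbit with $\|\xi_0-x^*\|,|\zeta_0|\le r$ stays in the coordinate domain and satisfies
\[
\|\xi_t-x^*\|\le C(\mathrm e^{-\varsigma\eta\epsilon t}+\epsilon)\quad\text{for }t\ge0,\qquad
\varsigma\epsilon\le|\zeta_t|^2\le C\epsilon\quad\text{for }t\ge C/(\eta\epsilon).
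\]
\end{lemma}
\begin{proof}
\emph{Step 1: one-step estimates.} Put $E=\ell J$ and $\sigma=\log|\Lambda_\pi(\xi)|$. Then $\sigma=\frac12\log D(\psi(\xi)-\tau)+O(\epsilon)$ in $C^2$. By \eqref{eq:active} and \eqref{eq:nfx},
\[
\sigma^+-\sigma=\eta\big[A_1\epsilon-A_2E+o(E+\epsilon)\big]\quad\text{as }(\xi,\zeta,\epsilon)\to(x^*,0,0),
\]
where
\[
A_1=\tfrac12|D'(-\tau)|\,\nu\|\nabla\psi(x^*)\|^2>0,\qquad A_2=A_1\frac{|\kappa|^2-1}{\nu\ell}>0.
\]
Fix $\delta=A_1/(64A_2)$. If $E\ge\delta\epsilon$, the remainder in \eqref{eq:nfz} is $|\zeta|\,O(E^{3/2})$. We can therefore fix a bounded neighborhood $\mathcal N$ of $(x^*,0)$ on which, for small $\epsilon$, the map is injective, $|\sigma|,E,2\delta\epsilon\le1/100$, and
\begin{gather}
\eta(A_1\epsilon/2-2A_2E)\le\sigma^+-\sigma\le\eta(2A_1\epsilon-A_2E/2),\label{eq:a}\\
\big|\log(E^+/E)-2(\sigma-E)\big|\le E/10\quad\text{if }E\ge\delta\epsilon,\label{eq:b}\\
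E^+\le2\delta\epsilon\quad\text{if }E<\delta\epsilon,\qquad\qquad\|\xi^+-\xi\|\le C\eta(E+\epsilon).\label{eq:c}
\end{gather}
In particular,
\begin{equation}\label{eq:rise}
E\le8\delta\epsilon\quad\Longrightarrow\quad\sigma^+-\sigma\ge A_1\eta\epsilon/4.
\end{equation}

Let $\bar\sigma=\max\{\sigma,2\delta\epsilon\}$ and $\varrho=E/\bar\sigma$. By \eqref{eq:a},
\[
|\log(\bar\sigma^+/\bar\sigma)|\le\frac{|\sigma^+-\sigma|}{2\delta\epsilon}\le CK(E+\bar\sigma).
\]
Choose $K\le1$ so that this is at most $(E+\bar\sigma)/10$. For $E\ge\delta\epsilon$ we then have
\[
\big|\log(\varrho^+/\varrho)-2(\sigma-E)\big|\le(E+\bar\sigma)/5.
\]
One step thus multiplies $\bar\sigma$ by a factor in $[0.9,1.1]$. The same holds for $E$ and $\varrho$ when $E\ge\delta\epsilon$. Moreover,
\begin{align}
\varrho\ge3/2\quad&\Longrightarrow\quad\log(\varrho^+/\varrho)\le-E/3,\label{eq:down}\\
\varrho\le2/3,\ E\ge\delta\epsilon,\ \sigma\ge2\delta\epsilon\quad&\Longrightarrow\quad\log(\varrho^+/\varrho)\ge\sigma/3.\label{eq:up}
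\end{align}

\emph{Step 2: two invariant sets.} Define
\[
\mathcal G=\{\varrho\le2\},\qquad\mathcal K=\mathcal G\cap\{\sigma\ge2\delta\epsilon,\ E\ge\delta\epsilon\}.
\]
We claim that both are forward invariant while the orbit is in $\mathcal N$. For $\mathcal G$, use \eqref{eq:down} if $\varrho\ge3/2$, use \eqref{eq:c} if $E<\delta\epsilon$, and use the factor $1.1$ otherwise.

Consider a point of $\mathcal G$. If $\sigma\le4\delta\epsilon$, then $\sigma$ increases by \eqref{eq:rise}. If $\sigma>4\delta\epsilon$, then $\bar\sigma^+>2\delta\epsilon$, so $\sigma^+>2\delta\epsilon$. Hence
\begin{equation}\label{eq:floor}
\sigma^+\ge\min\{\sigma,2\delta\epsilon\}\quad\text{on }\mathcal G.
\end{equation}
On $\mathcal K$, if $E\le3\delta\epsilon/2$, then $E$ increases by \eqref{eq:b}. Otherwise $E^+\ge0.9E>\delta\epsilon$. This proves the claim.

\emph{Step 3: confinement.} From now on, $o(\cdot)$ refers to $\epsilon\to0$ with $r$ fixed, uniformly in $\eta\le K\epsilon$. Let $t_1$ be the first time in $\mathcal G$. Before $t_1$, we have $E>4\delta\epsilon$, and $E$ decreases by \eqref{eq:b}. Summing \eqref{eq:down} gives
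\[
\sum_{t<t_1}E_t\le3\log\frac1{\delta\epsilon},\qquad t_1=O\big(\epsilon^{-1}\log\epsilon^{-1}\big).
\]
By \eqref{eq:a}, $\sigma$ decreases by at most $o(1)$ up to time $t_1$. Together with \eqref{eq:floor}, this shows that $|\sigma_0|\le C_1r$ and $\sigma_t\ge-C_1r$, where $C_1$ does not depend on $r$. Summing the upper bound in \eqref{eq:a} gives $\eta\sum_{j<t}E_j\le C(r+\eta\epsilon t)$. By \eqref{eq:c},
\[
\|\xi_t-x^*\|\le C(r+\eta\epsilon t),\qquad E_t\le\max\{E_0,2\bar\sigma_t\}\le C(r+\eta\epsilon t).
\]
All these estimates hold up to and including the first exit from $\mathcal N$, with $C$ independent of $r$. Set
\[
C_2=8(C_1+1)/A_1,\qquad n=\lceil C_2r/(\eta\epsilon)\rceil.
\]
For small $r$, no exit occurs up to time $2n$, and $\|\xi_t-x^*\|=O(r)$ until then. Also $t_1=o(n)$.

\emph{Step 4: few orbits fail to start oscillating.} Call an initial point exceptional if its orbit is not in $\mathcal K$ at time $n$. Such an orbit lies in $\mathcal G\setminus\mathcal K$ for $t_1\le t\le n$. There $E_t\le4\delta\epsilon$, so \eqref{eq:rise} gives
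\[
\sigma_t\ge-C_1r+A_1\eta\epsilon(t-t_1)/4.
\]
The Jacobian determinant of the reduced map equals $|\Lambda_0(\xi)|^2$ when $\pi=0$ and $\zeta=0$. Its logarithm is therefore $2\sigma+O(|\zeta|+\epsilon)$. At an exceptional point, the logarithm of the Jacobian determinant of the $n$th iterate is at least
\[
-2C_1rn+\frac{A_1\eta\epsilon}4(n-t_1-1)^2-O(t_1+n\sqrt\epsilon)=(2r-o(1))n\ge rn.
\]
This iterate is injective and maps the exceptional set into $\mathcal N$. By change of variables, the exceptional set has measure at most $\operatorname{vol}(\mathcal N)\exp(-C_2r^2/(\eta\epsilon))$.

\emph{Step 5: the constraint becomes tight.} Consider an orbit that is in $\mathcal K$ at time $n$. Then $\varrho\ge\delta\epsilon$. By \eqref{eq:up}, we have $\varrho\ge1/2$ after $O(\epsilon^{-1}\log\epsilon^{-1})$ more steps. This persists, since $\varrho$ increases below $2/3$ and $0.9\cdot2/3>1/2$. Now \eqref{eq:a} gives
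\[
\sigma^+\le(1-A_2\eta/4)\sigma+2A_1\eta\epsilon.
\]
After $O(\eta^{-1}\log\epsilon^{-1})=o(n)$ further steps, $\sigma=O(\epsilon)$. So for $t\ge2n$, while the orbit is in $\mathcal N$,
\[
\delta\epsilon\le E_t\le2\sigma_t=O(\epsilon),\qquad\psi(\xi_t)=O(\epsilon).
\]

\emph{Step 6: descent along the constraint.} Let $\hat\xi$ be the nearest point of $\Gamma$ to $\xi$. For $t\ge2n$, we have $\|\xi-\hat\xi\|=O(\epsilon)$. The derivative of $\xi\mapsto\hat\xi$ is then within $O(\epsilon)$ of the orthogonal projection onto the tangent space of $\Gamma$ at $\hat\xi$. That projection annihilates $\Psi(\hat\xi)$. Hence \eqref{eq:nfx} gives
\[
\hat\xi^+=\hat\xi-\eta\epsilon\big[\nabla_\Gamma\Phi(\hat\xi)+O(\epsilon)\big],
\]
where $\nabla_\Gamma$ is the tangential gradient. Since $x^*$ is a nondegenerate minimizer on $\Gamma$, there is $\varsigma>0$ such that, near $x^*$,
\[
\langle\nabla_\Gamma\Phi(\hat\xi),\hat\xi-x^*\rangle\ge2\varsigma\|\hat\xi-x^*\|^2,\qquad\|\nabla_\Gamma\Phi(\hat\xi)\|\le C\|\hat\xi-x^*\|.
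\]
Consequently,
\[
\|\hat\xi^+-x^*\|\le(1-\varsigma\eta\epsilon)\|\hat\xi-x^*\|+C\eta\epsilon^2.
\]
Together with Step 5, this keeps the orbit in $\mathcal N$ for all time. Since $\eta\epsilon n$ is bounded, the stated estimates follow after adjusting $C$ and $\varsigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:attract}}
\begin{proof}
Suppose first that $z^*$ is active. Use $(\xi,\zeta)$ as the coordinate $\mathsf c$ in \eqref{eq:reduction}. Choose $\mathcal U$ so small that, for all small $\pi$, its points have $\|\xi-x^*\|,|\zeta|,\|\mathsf q\|\le r$. Lemma~\ref{lem:dyn} controls $(\xi_t,\zeta_t)$, and $\|\mathsf q_t\|\le\vartheta^tr$. The estimates of the theorem follow from
\[
x_t=\xi_t+O(\eta+\vartheta^t),\qquad\|p_t\|=O(|\zeta_t|+\epsilon+\vartheta^t).
\]
The coordinate changes are uniformly bi-Lipschitz, so the exceptional set of initial states obeys the claimed measure bound. Eventually $|\zeta_t|\asymp\sqrt\epsilon$. Since $\lambda\ne1$, \eqref{eq:nfz} also gives $|\zeta_{t+1}-\zeta_t|\asymp\sqrt\epsilon$. This proves the assertion about the oscillation.

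If $z^*$ is inactive, the center manifold is a graph over $x$, and $p=O(\epsilon)$ on it. There $Z$ is a smooth function of $x$, so $Z^+-Z=O(\eta\epsilon)$. Lemma~\ref{lem:drift} gives the reduced map
\[
x^+=x-\eta\epsilon\big[\nabla\Phi(x)+O(\epsilon)\big].
\]
Since $\nabla\Phi(x^*)=0$ and $\nabla^2\Phi(x^*)\succ0$, the contraction in Step 6 applies with $\R^{d_x}$ in place of $\Gamma$. The estimates follow from \eqref{eq:reduction}, with no exceptional set.
\end{proof}

\section{Proof of Theorem~\ref{thm:fold}}
\begin{proof}
A solution of a smooth parametric program that satisfies linear independence, strict complementarity and second-order sufficiency extends to a smooth family of local solutions with the same properties and the same active set \citep{fiacco1976}. This gives $z^\tau=z^0+O(\tau)$ with $h_1(z^\tau)=-\tau$. The other eigenvalues stay positive and bounded away from zero, and $g_{3,1}=g_3+O(\tau)$.

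\emph{Uniform expansions.} Put $\beta=\sqrt{b/a}$ and $\Upsilon=\beta+1/\beta$. Multiplying the identity $k=\gamma((a+b)\tau+ab\tau^2)/(ab)$ by $\sqrt{ab}$ gives
\[
\beta-1/\beta+\sqrt{ab}/\gamma=\gamma\tau\Upsilon+\gamma\sqrt{ab}\,\tau^2.
\]
Since $\sqrt{ab}<1/L$, it follows for small $\tau$ that $\Upsilon$ is bounded and $\sqrt{ab}=\gamma(1/\beta-\beta)+O(\tau)$. Moreover, $\lambda-1=\ii\sqrt{ab}\,\tau\,\mathrm e^{\ii\omega/2}$ with $\omega=O(\tau)$. Up to errors $O(\tau^2)$, uniformly in $a$ and $b$,
\begin{equation}\label{eq:exp}
\kappa=1+\gamma\tau(1-\ii\beta),\qquad
\bar\lambda\kappa^2=1+\gamma\tau(2-\ii\Upsilon),\qquad
\bar\lambda|\kappa|^2=1+\gamma\tau(2+\ii\beta-\ii/\beta).
\end{equation}
The term with $g_4$ in the bracket of \eqref{eq:ell} is therefore $O(\tau)$. For $i\ge2$, we have $M(\lambda^2,h_i)=M(1,h_i)+O(\tau)$ and $\det M(1,h_i)=h_i^2$. Since $M(1,h_i)^{-1}(1,1)^\top=(1,1)^\top/h_i$ is annihilated by $(1,-1)$, we obtain $\Xi(h_i)=O(\tau)$.

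\emph{The critical direction.} The solution of $M(s,-\tau)(U,V)^\top=-(1,\alpha)^\top$ satisfies
\[
U=-\frac{(s-1)/b-\tau+(1-\alpha)/\gamma}{\det M(s,-\tau)},\qquad
U-V=\gamma\Big[1+\Big(\frac{s-1}a-\tau\Big)U\Big].
\]
For $(s,\alpha)=(1,|\kappa|^2)$, the determinant is $\tau^2$ and $\tau U=3+O(\tau)$. By \eqref{eq:exp},
\[
U-\bar\lambda\kappa^2V=\gamma(-8+3\ii\Upsilon)+O(\tau).
\]
For $(s,\alpha)=(\lambda^2,\kappa^2)$, the determinant is
\[
(\lambda^2-\lambda)(\lambda^2-\bar\lambda)/(ab)=-3\tau^2(1+O(\tau)).
\]
Thus $\tau U=(2\ii\Upsilon-3)/3+O(\tau)$, and
\[
U-\bar\lambda|\kappa|^2V=\gamma\big[1+(\ii\Upsilon-3)\tau U\big]+O(\tau)=\gamma\big(4-\tfrac23\Upsilon^2-3\ii\Upsilon\big)+O(\tau).
\]
Adding the first expression to half of the second yields
\[
\Xi(-\tau)=\gamma\big(-6-\tfrac13\Upsilon^2+\tfrac32\ii\Upsilon\big)+O(\tau).
\]
The prefactor in \eqref{eq:ell} equals $\sqrt{ab}\,(1+O(\tau))/(2\ii\gamma\tau)$. Since $\sqrt{ab}\,\Upsilon=a+b$, the formula for $\ell$ follows.

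\emph{The nearby LL minimizer.} Minimize $g(x^\tau,y^\tau+se_1+y')$ locally over $y'\perp e_1$. The Hessian in $y'$ is uniformly positive definite, so this defines a smooth function $\tilde g(s)$, with minimizer $y'=O(s^2)$. We have
\[
\tilde g'(s)=-\tau s+\tfrac12g_{3,1}s^2+O(s^3).
\]
This derivative has a zero at $s=2\tau/g_{3,1}+O(\tau^2)$, where $\tilde g''=\tau+O(\tau^2)>0$. The corresponding point is a strict local minimizer of $g(x^\tau,\cdot)$ at distance $O(\tau)$ from $y^\tau$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Alcantara et~al.(2026)]{alcantara2026}
J.~H. Alcantara, M.~Inoue, and A.~Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736, 2026.

\bibitem[Arbel and Mairal(2022)]{arbel2022}
M.~Arbel and J.~Mairal. Non-convex bilevel games with critical point selection maps. In \emph{NeurIPS}, 2022.

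\bibitem[Berthier(2026)]{berthier2026}
R.~Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.

\bibitem[Bolte et~al.(2025)]{bolte2025}
J.~Bolte, T.~L\^e, E.~Pauwels, and S.~Vaiter. Bilevel gradient methods and the Morse parametric qualification condition. arXiv:2502.09074, 2025.

\bibitem[Cohen et~al.(2025)]{cohen2025}
J.~M. Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, and J.~D. Lee. Understanding optimization in deep learning with central flows. In \emph{ICLR}, 2025.

\bibitem[Damian et~al.(2023)]{damian2023}
A.~Damian, E.~Nichani, and J.~D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In \emph{ICLR}, 2023.

\bibitem[Fiacco(1976)]{fiacco1976}
A.~V. Fiacco. Sensitivity analysis for nonlinear programming using penalty methods. \emph{Mathematical Programming}, 10:287--311, 1976.

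\bibitem[Fiez and Ratliff(2020)]{fiez2020}
T.~Fiez and L.~Ratliff. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

\bibitem[Gao et~al.(2023)]{gao2023}
L.~L. Gao, J.~J. Ye, H.~Yin, S.~Zeng, and J.~Zhang. Moreau envelope based difference-of-weakly-convex reformulation and algorithm for bilevel programs. arXiv:2306.16761, 2023.

\bibitem[Jiang et~al.(2025)]{jiang2025}
X.~Jiang, J.~Li, J.~Bi, M.~Hong, and S.~Zhang. A correspondence-driven approach for bilevel decision-making with nonconvex lower-level problems. arXiv:2509.01148, 2025.

\bibitem[Jiang and Huang(2026)]{jiang2026}
Y.~Jiang and F.~Huang. Efficient Hessian-free methods for multi-objective bilevel optimization with a nonconvex lower-level objective. arXiv:2608.12704, 2026.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, P.~Netrapalli, and M.~I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? In \emph{ICML}, 2020.

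\bibitem[Kuznetsov(2004)]{kuznetsov2004}
Y.~A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}. Springer, third edition, 2004.

\bibitem[Lee et~al.(2016)]{lee2016}
J.~D. Lee, M.~Simchowitz, M.~I. Jordan, and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.

\bibitem[Lin et~al.(2024)]{lin2024}
X.~Lin, X.~Zhang, Z.~Yang, F.~Liu, Z.~Wang, and Q.~Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. In \emph{ICML}, 2024.

\bibitem[Liu et~al.(2024)]{liu2024}
R.~Liu, Z.~Liu, W.~Yao, S.~Zeng, and J.~Zhang. Moreau envelope for nonconvex bi-level optimization: A single-loop and Hessian-free solution strategy. In \emph{ICML}, 2024.

\bibitem[Moreau and Sontag(2003)]{moreau2003}
L.~Moreau and E.~Sontag. Balancing at the border of instability. \emph{Physical Review E}, 68:020901, 2003.

\bibitem[Neishtadt(1987)]{neishtadt1987}
A.~I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. \emph{Differential Equations}, 23:1385--1391, 1987.

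\bibitem[Shilnikov et~al.(1998)]{shilnikov1998}
L.~P. Shilnikov, A.~L. Shilnikov, D.~V. Turaev, and L.~O. Chua. \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Z.~Zhang, M.~Yu, A.~Velasquez, N.~D. Bastian, and J.~Liu. To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501, 2026.

\end{thebibliography}
\end{document}
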